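# Holding Time, Curvature and Conditional Heteroscedasticity: the Worst-Case Exponent for Smooth Sign Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

The Smooth Sign Accuracy (SSA) criterion prescribes the holding time $h$ of a linear predictor, that is, the mean duration between its sign changes, through a formula for Gaussian data. We determine how much of this guarantee survives for stationary, conditionally Gaussian white noise whose volatility reacts to the past but varies by at most a factor $K$. Over filters of arbitrary finite length, the worst-case holding time is $h^{\alpha(K)}$ up to logarithmic factors as $h\to\infty$. Here $\alpha(K)$ is Barenblatt's anomalous exponent, which is smaller than one for every $K>1$. If the predictor's $m$-th differences are constrained instead, the exponent is $\min(1,m\alpha(K))$. Thus a curvature constraint secures a holding time of order $h$ below an explicit threshold $K_2\approx2.04$ and fails to do so above it. Finally, we consider sufficiently long SSA nowcasts of the Hodrick-Prescott trend, with $h$ of the order of the target's holding time. These retain order $h$ below a threshold of about $1.52$, while their worst-case exponent tends to $1/2$ as $K\to\infty$.

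## 1 Introduction

A predictor whose sign triggers a decision should track its target without changing sign too often. The SSA criterion of Wildi (2026a) maximizes the target correlation subject to a prescribed holding time (HT). Following Rice (1944) and Kedem (1986), it expresses the HT through the first-order autocorrelation. The multivariate and integrated extensions in Wildi (2026b, 2026c) rest on the same link.

This link is exact for Gaussian data and can fail otherwise, see Barnett and Kedem (1998). Wildi (2026a, Appendix A) names heavy tails, asymmetry and heteroscedasticity as possible departures. He finds the link resilient in applications and simulations, and credits in part the central limit theorem. One might therefore hope to extend the HT guarantee, at least up to a constant factor, to noise with Gaussian innovations and nearly constant volatility. We show that this is impossible, find the exponent of the best valid guarantee, and identify constraints which restore the intended order.

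The closest earlier work concerns a martingale at a single date. A controller who adapts the volatility to the past can make it unusually likely that the martingale ends near zero, see Alexander (2013) and Gurel-Gurevich, Peres and Zeitouni (2014). Armstrong and Trokhimtchouk (2010) and Armstrong and Zeitouni (2016) obtained the sharp exponent in continuous and discrete time. In one dimension it comes from the self-similar solution of Barenblatt and Sivashinskii (1969), see also Kamin, Peletier and Vázquez (1991). The exponent and the single-date bound used below belong to this literature.

A crossing rate poses a different problem. Each shock enters the predictor at many dates, so one stationary volatility path must serve many competing targets. Moreover, a smooth predictor cannot change sign repeatedly unless it stays very close to zero. To our knowledge, the resulting worst-case rate has not been determined before. We obtain it from a filter with separated time scales and a matching bound on clusters of crossings. A second construction shows that, for large $K$, a polynomial loss also affects the SSA customization of the Hodrick and Prescott (1997) filter (HP).

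Section 2 defines the worst-case HT and Section 3 determines its exponent. Section 4 treats the HP benchmark and Section 5 concludes. The longer proofs are in the appendices.

## 2 Worst-Case Criterion

A strictly stationary sequence $\epsilon_t$, adapted to a filtration $\mathcal F_t$, is called a *$K$-noise* if
$$
\epsilon_t\mid\mathcal F_{t-1}\sim N(0,\sigma_t^2),\qquad 1\le\sigma_t\le K. \tag{1}
$$
It is of *ARCH type* if it is also ergodic and $\sigma_t\in\{1,K\}$ is a fixed function of finitely many past values of $\epsilon$. Every $K$-noise is white. Hence the autocorrelations and target correlations of linear filters are exactly those obtained under independent Gaussian noise.

Let $y_t=\sum_{k=0}^{L-1}b_k\epsilon_{t-k}$, with $\mathbf b\ne\mathbf 0$. We extend $\mathbf b$ by zeros and write $(\Delta\mathbf b)_k=b_k-b_{k-1}$, so that $\Delta\mathbf b$ is the filter of $\Delta y_t=y_t-y_{t-1}$. Norms of filters are Euclidean, and $\mathbf e_0$ is the unit weight at lag zero.

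Let $\mathbf M$ be the symmetric $L\times L$ matrix with $\mathbf b'\mathbf M\mathbf b=\sum_kb_{k-1}b_k$. Given the weights $\boldsymbol\gamma$ of the mean-squared error (MSE) predictor, SSA solves
$$
\max_{\mathbf b}\ \mathbf b'\boldsymbol\gamma\quad\text{subject to}\quad\mathbf b'\mathbf M\mathbf b=l\rho_1,\quad\mathbf b'\mathbf b=l. \tag{2}
$$
For $\nu>2$, the filter
$$
\mathbf b=(\nu\mathbf I-2\mathbf M)^{-1}\boldsymbol\gamma \tag{3}
$$
is the unique solution for its own values of $l$ and $\rho_1$; compare Wildi (2026a, Theorem 1). Indeed, $\nu\mathbf I-2\mathbf M$ defines an inner product in which all feasible filters have equal length, and the Cauchy-Schwarz inequality applies.

We distinguish the *nominal* and the *effective* HT:
$$
ht_0(\mathbf b)=\frac{\pi}{\arccos(\mathbf b'\mathbf M\mathbf b/\mathbf b'\mathbf b)},\qquad ht(\mathbf b|\epsilon)=\frac1{P(y_{t-1}y_t<0)}.
$$
They agree for $K=1$. For ergodic noise, the effective HT is the long-run mean duration between sign changes.

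The requirement $ht_0(\mathbf b)\ge h$ is the case $m=1$ of
$$
\|\Delta^m\mathbf b\|\le\Big(2\sin\frac{\pi}{2h}\Big)^m\|\mathbf b\|. \tag{4}
$$
For $m=2$, Constraint (4) limits the mean-squared curvature of the predictor. By Jensen's inequality in the frequency domain, every order $m$ implies $ht_0(\mathbf b)\ge h$. The HT that the constraint actually guarantees is
$$
H_m(h,K):=\inf ht(\mathbf b|\epsilon), \tag{5}
$$
where the infimum runs over all $K$-noises and all finite filters satisfying (4).

Any loss beyond a constant factor must come from feedback. Suppose that the volatility path is independent of the innovations $\epsilon_t/\sigma_t$. Given that path, the crossing probability is $1/\pi$ times the angle between the coefficient vectors of $y_t$ and $y_{t-1}$, with coordinates multiplied by the volatilities. This rescaling changes angles by at most a factor $K$, so $ht_0/K\le ht\le K\,ht_0$.

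Throughout, $c$ and $C$ denote positive constants which may change from line to line. They may depend on fixed parameters such as $K$ and $m$, but not on $h$, the filter or the noise.

## 3 Solution

We first define the exponent. For $0<a\le1$, let $p(a)$ be the first positive zero of the even solution of
$$
w''-xw'+(1+a)w=0,\qquad w(0)=1. \tag{6}
$$
Let $q(a)$ be the largest zero of the parabolic cylinder function $D_{1+a}$. Then $1+a$ is the principal Dirichlet eigenvalue of $-w''+xw'$, in Gaussian $L^2$, on both $(-p,p)$ and $(q,\infty)$. This eigenvalue is continuous and strictly monotone in the domain. Hence $p$ decreases and $q$ increases continuously, with $p(1)=q(1)=1$ and $q(0+)=0$. Consequently,
$$
p(\alpha)/q(\alpha)=K \tag{7}
$$
defines a strictly decreasing function $\alpha=\alpha(K)$, with $\alpha(1)=1$ and $\alpha(\infty)=0$.

We abbreviate $p=p(\alpha)$, and set $\sigma_*(x)=1$ for $|x|\le p$ and $\sigma_*(x)=K$ otherwise. The next two propositions restate the known single-date theory in the form that we need.

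**Proposition 1.** *There is an even, positive $C^2$ function $f$, with $\max f=f(0)=1$, such that*
$$
\sigma_*(x)^2f''+xf'+\alpha f=0.
$$
*The function $f''$ is Lipschitz, negative for $|x|<p$ and positive for $|x|>p$. Moreover, $f,f',f''$ have Gaussian decay.*

**Proof**: On $[0,p]$, take the even solution of $f''+xf'+\alpha f=0$ with $f(0)=1$. Differentiating twice shows that $f''=-\alpha e^{-x^2/2}w$, where $w$ solves (6) with $a=\alpha$. Thus $f'<0$ on $(0,p]$, $f''(p)=0$ and $\alpha f(p)=-pf'(p)>0$.

The positive function $F(z)=e^{-z^2/4}D_{\alpha-1}(z)$ solves $F''+zF'+\alpha F=0$ and has $F''=e^{-z^2/4}D_{\alpha+1}$. For $x\ge p$, set $f(x)=f(p)F(x/K)/F(p/K)$. By (7), the second derivative vanishes at $p$ from this side too. The differential equation then forces the first derivatives to agree. The other claims follow from the explicit forms. ∎

Put $u(v,x)=v^{-\alpha/2}f(x/\sqrt v)$, so that $u_v=\frac12\sigma_*(x/\sqrt v)^2u_{xx}$. Let $\eta$ be standard normal, $1\le\sigma\le K$ and $a^2<v$. Differentiating $E\,u(v-\tau,x+\sqrt\tau\sigma\eta)$ in $\tau$ gives
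$$
u(v,x)-E\,u(v-a^2,x+a\sigma\eta)=\frac12\int_0^{a^2}\frac{E\big[(\sigma_*(\xi_\tau)^2-\sigma^2)f''(\xi_\tau)\big]}{(v-\tau)^{1+\alpha/2}}\,d\tau\ \ge0, \tag{8}
$$
where $\xi_\tau=(x+\sqrt\tau\sigma\eta)/\sqrt{v-\tau}$. We use the sub-Gaussian norm $\|Z\|_\psi=\inf\{A>0:Ee^{Z^2/A^2}\le2\}$.

**Proposition 2.** *Let $\epsilon_1,\dots,\epsilon_n$ satisfy (1), without assuming stationarity. Let $X_j=\sum_{i\le j}a_i\epsilon_i$, where the $a_i$ are deterministic and $\sum a_i^2=1$. Then:*

1. *$\big\|\max_j|X_j|\big\|_\psi\le C$.*
2. *$P(|X_n|\le r)\le Cr^\alpha$ for all $r>0$.*
3. *If $\|Z\|_\psi\le A$ and $0<r\le1$, then $P(|X_n|\le r|Z|)\le C_Ar^\alpha\sqrt{\log(2/r)}$.*

**Proof**: The first assertion follows from the maximal inequality for the supermartingales $\exp(\lambda X_j-\frac12\lambda^2K^2\sum_{i\le j}a_i^2)$. By (8), $u(r^2+\sum_{i>j}a_i^2,X_j)$ is also a supermartingale. Hence $r^{-\alpha}Ef(X_n/r)\le1$, which gives the second assertion. For the third, use the second together with $P(|Z|>A\sqrt{\log(2/r)})\le r$. ∎

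We can now state the main result.

**Theorem 1.** *Fix $K>1$ and an integer $m\ge1$, and let $\alpha=\alpha(K)$. For all sufficiently large $h$:*

1. *If $m\alpha\le1$, then*
$$
c\,h^{m\alpha}(\log h)^{-3/2}\le H_m(h,K)\le C\,h^{m\alpha}(\log h)^7.
$$
*The upper bound is achieved by a noise of ARCH type and a filter of length at most $\exp(C\log^7h)$.*

2. *If $m\alpha>1$, then $ch\le H_m(h,K)\le Ch$.*

The proof is in Appendix B. Set $K_m=p(1/m)/q(1/m)$. The constraint of order $m$ guarantees an HT proportional to $h$ when $K<K_m$, and loses a power of $h$ when $K>K_m$. Table 1 gives the first three thresholds.

| Constraint | $m$ | Threshold $K_m$ |
|---|---|---|
| First-order autocorrelation (SSA) | 1 | $1$ |
| Curvature | 2 | $\approx2.04$ |
| Third differences | 3 | $\approx3.08$ |

*Table 1: Critical volatility ratios. Decimal values are rounded evaluations of (7) and are not used in the proofs.*

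For $m=1$, the extremal filters can be chosen among SSA solutions.

**Corollary 1.** *Fix $K>1$ and $\nu>2$. For every large $h$, there are a target $\boldsymbol\gamma$ and a $K$-noise of ARCH type such that the SSA solution (3) has nominal HT exactly $h$ and effective HT at most $Ch^{\alpha}(\log h)^7$.*

The same exponent governs sign accuracy. Under Gaussianity, correlation $\cos(\pi e)$ between predictor and target corresponds to a sign error probability $e$.

**Corollary 2.** *Fix $K>1$ and let $e>0$ be small. If a predictor and its target are finite filters of a $K$-noise, with correlation $\cos(\pi e)$, then their signs differ with probability at most $Ce^\alpha\sqrt{\log(1/e)}$. For a suitable noise of ARCH type, some target and its one-step MSE predictor have this correlation and a sign error probability of at least $ce^\alpha/\log^7(1/e)$.*

Both corollaries are proved in Appendix B.

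## 4 Benchmark Customization

The extremal filters of Theorem 1 are very long and specially designed. We now turn to a class containing familiar designs. For fixed $A\ge1$, call $\mathbf b$ *regular at scale $h$* if, after rescaling,
$$
b_0=1,\qquad\|\Delta^2\mathbf b-\mathbf e_0\|\le Ah^{-1/2},\qquad\|\mathbf b\|\le Ah^{3/2},\qquad L\le2h\log^2h. \tag{9}
$$
Such weights rise linearly from lag zero and bend on the scale $h$.

Put $\mathbf g=\Delta^2\mathbf b-\mathbf e_0$. Then $(\Delta\mathbf b)_k=1+\sum_{i=1}^kg_i\ge1/2$ for $0\le k\le h/(4A^2)$. Summation by parts gives $\|\Delta\mathbf b\|^2=-\sum_kb_{k-1}g_k\le A^2h$. Therefore
$$
\|\mathbf b\|\asymp h^{3/2},\qquad\|\Delta\mathbf b\|\asymp h^{1/2},\qquad ht_0(\mathbf b)\asymp h. \tag{10}
$$

**Theorem 2.** *Fix $A\ge1$. The following statements hold for every filter that is regular at scale $h$, once $h$ is sufficiently large in terms of the fixed parameters.*

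1. *If $K<p(2/3)/q(2/3)\approx1.52$, then $ht(\mathbf b|\epsilon)\ge ch$ for every $K$-noise.*
2. *For any fixed $K$, $ht(\mathbf b|\epsilon)\ge c\sqrt h$ for every $K$-noise.*
3. *For each fixed $\delta>0$ there is a $K$, depending only on $\delta$, such that some $K$-noise of ARCH type gives $ht(\mathbf b|\epsilon)\le h^{1/2+\delta}$.*

**Corollary 3.** *Fix $\nu_0>0$. Consider the SSA nowcast (3) of the HP trend with smoothing parameter $h^4$, where $\nu=2+\nu_0h^{-2}$ and $L=\lceil h\log^2h\rceil$. For large $h$ it is regular at scale $h$, with $A$ depending only on $\nu_0$. Hence Theorem 2 applies.*

Proofs are given in Appendix B. In the setting of the corollary, the two-sided target and the SSA nowcast both have nominal HT of order $h$. The MSE nowcast has nominal HT of order $\sqrt h$. As $K$ grows, volatility feedback can therefore remove, in the exponent, almost all of the smoothing gain that SSA promises over its benchmark.

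## 5 Conclusion

Under conditionally Gaussian white noise with volatility ratio $K>1$, the SSA constraint guarantees a holding time of $h^{\alpha(K)+o(1)}$ over all finite filters, and no larger power. Constraints on higher differences of the predictor restore order $h$ below the thresholds $K_m$. For $1<K<K_2$, limiting curvature thus controls the worst-case crossing rate better than the HT constraint does.

These statements are asymptotic, and the unfavourable volatility depends on the filter. They do not contradict the empirical resilience reported by Wildi (2026a). We have not determined the exact logarithmic factors, the accuracy cost of higher-order constraints, or the critical volatility ratio for the HP nowcast.

## Appendix A: Counting Crossings and Constructing Stationary Noise

The first tool bounds clusters of crossings. Combining Rolle's theorem with a small-ball bound is a classical method for counting zeros, see Azaïs and Wschebor (2009, Chapter 3). For $I=\{t,\dots,t+\ell\}$, let $N(I)$ be the number of sign changes of $y$ within $I$. Outputs of non-zero filters vanish with probability zero, so ties can be ignored.

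**Proposition 3.** *Let $\epsilon$ be a $K$-noise, and fix $m\ge1$ and $\kappa>0$. Suppose that, for every such $I$ with $1\le\ell\le h$, the event $N(I)\ge m$ implies $|y_t|\le\|\mathbf b\|(\ell/h)^\kappa Z_I$, where $\|Z_I\|_\psi\le C$. Then*
$$
\frac1{ht(\mathbf b|\epsilon)}\le\frac Ch\sum_{0\le j\le\log_2h}2^{j(1-\kappa\alpha)}\sqrt{j+1}.
$$

**Proof**: Take an interval $I_0$ of $2^J$ steps, with $h/2<2^J\le h$. Repeatedly bisect every piece that has more than one step and at least $m$ sign changes. Each final piece has at most $m$ sign changes, so
$$
N(I_0)\le m\,(1+\text{number of bisections}).
$$
There are $2^j$ dyadic intervals at depth $j$. By Proposition 2(3), each is bisected with probability at most $C2^{-j\kappa\alpha}\sqrt{j+1}$. Finally, $EN(I_0)=2^J/ht(\mathbf b|\epsilon)$. ∎

The second tool turns a finite experiment into a stationary model. It uses markers, a standard device of finitary coding (Keane and Smorodinsky, 1977). A *rule of horizon $P$* specifies $\sigma_i\in\{1,K\}$ as a measurable function of $\epsilon_1,\dots,\epsilon_{i-1}$, for $1\le i\le P$.

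**Proposition 4.** *Let $E_t$ be the time shifts of an event determined by $\epsilon_{t-L},\dots,\epsilon_t$. Suppose that, under a rule of horizon $P$, the expected number of $t\in\{L+1,\dots,P\}$ at which $E_t$ occurs is $\bar N$. Then there is a $K$-noise of ARCH type under which $E_0$ has probability at least $\bar N/(8P)$.*

**Proof**: Choose $\ell$ with $2P\le2^\ell<4P$. Call a time $s$ *marked* if $\epsilon_{s-\ell+1},\dots,\epsilon_{s-1}$ are negative and $\epsilon_s$ is positive. If $[t-P,t-1]$ contains a marked time, take the earliest one, $s$, and obtain $\sigma_t$ by applying the rule to $\epsilon_{s+1},\dots,\epsilon_{t-1}$. Otherwise set $\sigma_t=1$.

This volatility depends on at most $P+\ell$ past values. The conditional density of $\epsilon_t$ always dominates $K^{-1}$ times the standard normal density. The Markov chain of blocks of length $P+\ell$ therefore satisfies Doeblin's condition, and has a stationary ergodic version.

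The signs of $\epsilon_t$ are independent and fair, and marker words cannot overlap. Hence the probability that $s$ is marked while no time in $[s-P,s-1]$ is marked is at least
$$
2^{-\ell}(1-P2^{-\ell})\ge1/(8P).
$$
This event is known at time $s$, and on it the next $P$ values follow the rule. Two such times are more than $P$ apart, so the events for $s=-i$, $L+1\le i\le P$, are disjoint. Summing the probabilities of their intersections with $E_0$ proves the claim. ∎

## Appendix B: Proofs

**Proof of Theorem 1, lower bounds**: If a sequence has $n\ge1$ sign changes, its differences at these changes alternate in sign. The differenced sequence thus has at least $n-1$ sign changes. Consequently, $N(I)\ge m$ implies that $\Delta^jy$ changes sign on $\{t+j,\dots,t+\ell\}$ for every $j<m$.

A sequence which changes sign is bounded in absolute value by its total variation. Applying this $m$ times gives
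$$
|y_t|\le\ell^{m-1}\sum_{s=t+1}^{t+\ell}|\Delta^my_s|.
$$
By (4) and Proposition 2(1), the right side has $\psi$-norm at most $C(\ell/h)^m\|\mathbf b\|$. Proposition 3 applies with $\kappa=m$. Its sum is bounded if $m\alpha>1$, and is at most $Ch^{1-m\alpha}(\log h)^{3/2}$ otherwise. ∎

**Proof of Theorem 1, upper bounds**: Fix a non-zero smooth function $\varphi$ with compact support in $(0,1)$. For large integers $w$, let $\boldsymbol\varphi^w$ be the filter $(\varphi(k/w))_{0\le k<w}$ scaled to unit norm. Then $\|\Delta^j\boldsymbol\varphi^w\|\le C_jw^{-j}$.

For $w=\lceil Ch\rceil$ this filter satisfies (4). Under independent Gaussian noise its HT is at most $w+1$, since the largest eigenvalue of $\mathbf M$ is $\cos(\pi/(w+1))$. This completes the second assertion. We prove the upper bound in the first in four steps.

*Step 1: the filter.* Let $r>0$ be small, $\Lambda=\log(1/r)$ and $n=\lceil\Lambda^7\rceil$. Define $\theta$ by $(1-\theta)^n=r^2$, so that
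$$
n\theta\le2\Lambda,\qquad\theta\le2\Lambda^{-6}. \tag{11}
$$
Set $v_j=(1-\theta)^j$ for $0\le j\le n$. For $1\le j\le n$, define amplitudes, widths and lags by
$$
a_j=\sqrt{\theta v_{j-1}},\qquad w_j=2^{n-j}\lceil r^{-2}\rceil,\qquad d_j=3W(n+1-j),
$$
where $W=w_1$. Note that $a_j^2=v_{j-1}-v_j$. Let
$$
X_t^j=a_j\sum_k\varphi_k^{w_j}\epsilon_{t-d_j-k},\qquad S_t^j=\sum_{i\le j}X_t^i,\qquad S^0_t=0,
$$
and let $\mathbf s$ be the filter of $S_t^n$. Its components have separated supports, so $\|\mathbf s\|^2=1-r^2$ and $\|\Delta\mathbf s\|\le Cr^2$. The predictor is
$$
\mathbf b=\mathbf s+r\mathbf e_0,\qquad y_t=S_t^n+r\epsilon_t.
$$
It has unit norm and length $L=(3n+1)W\le\exp(C\Lambda^7)$. For small $r$, it satisfies $\|\Delta^m\mathbf b\|\le2^{m+1}r$.

*Step 2: the volatility.* We define a rule on the times $-d_1-2W,\dots,W$, so its horizon is $P\le7nW$. The slots $B_j=[-d_j-W,-d_j+W]$ are disjoint and occur in the order $B_1,\dots,B_n$. Outside the slots, set $\sigma=1$. In $B_j$, set
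$$
\sigma_{t-d_j}=\sigma_*\big(S_t^{j-1}/\sqrt{v_{j-1}}\big),\qquad|t|\le W.
$$
The right side depends only on noise up to time $-d_j-2W$. All volatilities in $B_j$ are therefore known before that slot begins.

Fix any $t\in\{0,\dots,W\}$. The variable $X_t^j$ involves only noise in $B_j$. Hence $X_t^j=a_j\bar\sigma_j\eta_j$, where $\eta_j$ is standard normal and independent of the past before $B_j$, and
$$
\bar\sigma_j^2=\sum_{0\le k<w_j}(\varphi_k^{w_j})^2\sigma_*(\zeta_k)^2,\qquad\zeta_k=\frac{S_{t-k}^{j-1}}{\sqrt{v_{j-1}}}.
$$

*Step 3: the rule is nearly optimal for all these dates at once.* Apply (8) conditionally on the past before $B_j$. This gives
$$
E\,u(v_{j-1},S_t^{j-1})-E\,u(v_j,S_t^j)=\frac12\int_0^{a_j^2}\frac{\sum_k(\varphi_k^{w_j})^2Q_{k,\tau}}{(v_{j-1}-\tau)^{1+\alpha/2}}\,d\tau, \tag{12}
$$
where
$$
Q_{k,\tau}=E\big[(\sigma_*(\xi_\tau)^2-\sigma_*(\zeta_k)^2)f''(\xi_\tau)\big],\qquad\xi_\tau=\frac{S_t^{j-1}+\sqrt\tau\,\bar\sigma_j\eta_j}{\sqrt{v_{j-1}-\tau}}.
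$$

Shifting $\boldsymbol\varphi^{w_i}$ by $k<w_j$ places changes it by at most $Cw_j/w_i$ in norm. Thus $\zeta_k-\zeta_0$ is a linear form in the noise whose squared coefficient norm is at most
$$
\frac C{v_{j-1}}\sum_{i<j}a_i^2\Big(\frac{w_j}{w_i}\Big)^2=C\theta\sum_{i<j}\big(4(1-\theta)\big)^{-(j-i)}\le C\theta.
$$
Fix $k$. By Proposition 2(1) and (11), outside an event of probability $Ce^{-c\Lambda^2}$ we have
$$
|\zeta_k-\zeta_0|\le\Lambda^{-2},\qquad K\sqrt\theta\,|\eta_j|\le\Lambda^{-2}.
$$
Under these inequalities, $\xi_\tau$ is obtained from $\zeta_0$ by adding a term of size at most $\Lambda^{-2}$ and multiplying by a factor in $[1,1+\theta]$.

If also $\sigma_*(\xi_\tau)\ne\sigma_*(\zeta_k)$, then $p$ lies between $|\xi_\tau|$ and $|\zeta_k|$. In that case $|\zeta_0|\le p+1$ and $\big||\xi_\tau|-p\big|\le C\Lambda^{-2}$. Since $f''$ is Lipschitz and vanishes at $\pm p$, it follows that $|f''(\xi_\tau)|\le C\Lambda^{-2}$.

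Next, $P(|\zeta_0|\le p+1)\le Cv_{j-1}^{\alpha/2}$. This is trivial for $v_{j-1}\ge1/2$. Otherwise it follows from Proposition 2(2), because $S_t^{j-1}$ has squared coefficient norm $1-v_{j-1}$. Using $v_{j-1}\ge e^{-2\Lambda}$, we obtain
$$
Q_{k,\tau}\le C\Lambda^{-2}v_{j-1}^{\alpha/2}+Ce^{-c\Lambda^2}\le C\Lambda^{-2}v_{j-1}^{\alpha/2}.
$$
Each loss (12) is therefore at most $C\theta\Lambda^{-2}$, and their sum is at most $C/\Lambda$. Since $u(1,0)=1$ and $v_n=r^2$, for small $r$ we have
$$
E f(S_t^n/r)\ge r^\alpha/2.
$$
Proposition 2(2) and the decay of $f$ yield a constant $A_0$ such that $\{|S_t^n|>A_0r\}$ contributes at most $r^\alpha/4$ to this expectation. As $f\le1$,
$$
P(|S_t^n|\le A_0r)\ge r^\alpha/4\qquad\text{for every }0\le t\le W. \tag{13}
$$

*Step 4: crossings.* Let $1\le t\le W$. Since $\|\Delta\mathbf s\|\le Cr^2$, we have $|S_t^n-S_{t-1}^n|\le r$ except with probability at most $2e^{-c/r^2}$. The variables $\epsilon_{t-1},\epsilon_t$ are independent standard normals, independent of $(S_{t-1}^n,S_t^n)$. Requiring $\epsilon_{t-1}<-A_0-1$ and $\epsilon_t>A_0$ shows, by (13), that
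$$
P(y_{t-1}y_t<0)\ge cr^\alpha.
$$
The rule thus produces at least $cWr^\alpha$ crossings in expectation. Proposition 4 supplies a noise of ARCH type with
$$
ht(\mathbf b|\epsilon)\le Cnr^{-\alpha}\le Cr^{-\alpha}\log^7(1/r).
$$
Finally, choose $r=2^{-m-1}(2\sin(\pi/2h))^m\asymp h^{-m}$, so that (4) holds. ∎

**Proof of Corollary 1**: Take $m=1$ above, so that $2\sin(\pi/2h)=4r$. Step 4 remains valid for $\mathbf b=\mathbf s+r'\mathbf e_0$ with any $r'\ge r$. For $r'\in[r,4r]$,
$$
\frac{\|\Delta\mathbf b\|^2}{\|\mathbf b\|^2}=\frac{2r'^2+O(r^4)}{1-r^2+r'^2}.
$$
By continuity, some such $r'$ makes this ratio equal to $16r^2$, which means $ht_0(\mathbf b)=h$. Now take $\boldsymbol\gamma=(\nu\mathbf I-2\mathbf M)\mathbf b$. ∎

**Proof of Corollary 2**: Normalize predictor $y$ and target $z$ to unit coefficient norm. Then $z=\cos(\pi e)y+\sin(\pi e)Z$, where $Z$ also has unit coefficient norm. A sign error requires $|y|\le\tan(\pi e)|Z|$, and Proposition 2(3) gives the upper bound.

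For the example, take $r=\sin(\pi e)$ in the construction. The target $S_t^n+r\epsilon_t$ has one-step MSE predictor $S_t^n$, and their correlation is $\sqrt{1-r^2}=\cos(\pi e)$. By (13), their signs differ with probability at least $cr^\alpha$ for $1\le t\le W$. Apply Proposition 4. ∎

**Proof of Theorem 2**: Put $V_t=\Delta y_t$ and $G_t=\sum_{k\ge1}g_k\epsilon_{t-k}$. Then $G_t$ is known at time $t-1$, and
$$
y_t=y_{t-1}+V_t,\qquad V_t=V_{t-1}+G_t+\epsilon_t,\qquad\|G_t\|_\psi\le Ch^{-1/2}. \tag{14}
$$

*First assertion.* If $N(I)\ge2$, then both $y$ and $V$ change sign in $I$. Therefore
$$
|y_t|\le\ell\Big(2\max_{k\le\ell}\Big|\sum_{i=1}^k\epsilon_{t+i}\Big|+\sum_{i=1}^\ell|G_{t+i}|\Big).
$$
For $\ell\le h$, the right side has $\psi$-norm at most $C\ell^{3/2}$. By (10), Proposition 3 applies with $m=2$ and $\kappa=3/2$. Its sum is bounded because $\alpha>2/3$.

*Second assertion.* For each real $x$, let $C_x$ be the event that $V-x$ changes sign at time $t$. Almost surely,
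$$
|V_t-x|-|V_{t-1}-x|=\operatorname{sign}(V_{t-1}-x)(G_t+\epsilon_t)+2|V_t-x|\mathbf 1_{C_x}.
$$
Taking expectations and using stationarity gives $2E[|V_t-x|\mathbf 1_{C_x}]\le E|G_t|\le Ch^{-1/2}$.

On the event $F_x=\{|V_{t-1}-x|\le1,\ |G_t|\le1\}$, the conditional expectation of $|V_t-x|\mathbf 1_{C_x}$ is at least $P(\eta>3)$. Hence $P(F_x)\le Ch^{-1/2}$ uniformly in $x$, and
$$
P(V_{t-1}V_t<0)\le P(|G_t|>1)+\sum_{x\in\mathbb Z}P(F_x)\,P(K|\eta|\ge|x|-2)\le Ch^{-1/2}.
$$
On any interval, $y$ has at most one more sign change than $V$. Its stationary crossing rate thus obeys the same bound.

*Third assertion.* Fix $\beta\in(0,1)$ with $\beta>1-2\delta$. We construct a function of the state $x_t=(y_t,V_t)$ whose mean, under a suitable volatility, can grow only through visits near the origin.

*Step 1: a Lyapunov function.* Let $Q$ be the quadratic Taylor polynomial of $\xi^\beta$ at $\xi=1$. It is strictly concave, has $Q'>0$ on $(-\infty,1]$, and satisfies $Q(0)=(1-\beta)(1-\beta/2)>0$. Choose $\xi_0\in(0,1)$ with $Q(-\xi_0)>\xi_0^\beta$.

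On $[-\xi_0,0)$, the function $k(\xi)=Q(\xi)/|\xi|^\beta$ satisfies $k>1$ and $k'>0$. Extend it to a $C^2$ function with $k=1$ on $(-\infty,-1]$ and $k'>0$ on $(-1,0)$. Define
$$
\chi(\xi)=\begin{cases}|\xi|^\beta k(\xi),&\xi<0,\\ Q(\xi),&0\le\xi\le1,\\ \xi^\beta,&\xi>1.\end{cases}
$$
Then $\chi$ is positive and $C^2$, and $\chi''<0$ outside $(-1,-\xi_0)$.

Set $U(y,v)=y^{\beta/3}\chi(vy^{-1/3})$ for $y>0$. Extend it by $U(-y,-v)=U(y,v)$ and $U(0,v)=|v|^\beta$. Since $U=|v|^\beta$ when $|v|^3\ge|y|$, this function is positive and $C^2$ away from the origin. It satisfies $U(\lambda^3y,\lambda v)=\lambda^\beta U(y,v)$ for $\lambda>0$. Hence $U(x)\asymp|x|^\beta$, where $|x|:=(y^2+v^6)^{1/6}$.

For $y>0$ and $-1<vy^{-1/3}<0$,
$$
vU_y=-\tfrac13|v|^{\beta+2}y^{-4/3}k'(vy^{-1/3})<0.
$$
Together with the concavity of $\chi$ elsewhere and symmetry, this shows that $\min(U_{vv},vU_y)<0$ away from the origin. On the compact set $|x|=1$, this minimum is at most $-c$.

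Choose $B$ so large that $BvU_y+\frac12U_{vv}<0$ on the part of this set where $vU_y\le-c$. Then choose $K$ so large that $BvU_y+\frac12K^2U_{vv}<0$ on the remainder. Both choices depend only on $\beta$. Replace $U(y,v)$ by $U(By,v)$. Homogeneity and compactness now give
$$
\min_{\sigma\in\{1,K\}}\Big(vU_y+\tfrac12\sigma^2U_{vv}\Big)\le-c|x|^{\beta-2}. \tag{15}
$$
The minimum is attained by $\sigma(x)=K$ where $U_{vv}<0$, and $\sigma(x)=1$ elsewhere.

*Step 2: one time step.* Given $x=(y,v)$ and $|g|\le1$, put $z=g+\sigma(x)\eta$ and $x^+=(y+v+z,v+z)$. Let $\varrho=|x|$ and $\hat x=(\hat y,\hat v)=(y/\varrho^3,v/\varrho)$. On $\{|\eta|\le\sqrt\varrho\}$, Taylor's formula at $\hat x$ gives, uniformly as $\varrho\to\infty$,
$$
U(x^+)-U(x)=\varrho^{\beta-1}U_v(\hat x)z+\varrho^{\beta-2}\Big(\hat vU_y(\hat x)+\tfrac12z^2U_{vv}(\hat x)+o(1)(1+z^2)\Big).
$$
The complementary event makes an exponentially small contribution to expectations. By (15), there are constants $R_0,c_0>0$ such that
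$$
EU(x^+)\le U(x)\qquad\text{if }|x|\ge R_0\text{ and }|g|\le c_0/|x|. \tag{16}
$$
If $|x|<R_0$ and $|g|\le1$, then $EU(x^+)\le U(x)+C$. In this case, provided $y\ne0$, the first coordinate also changes sign with probability at least $c$.

*Step 3: the rule.* Put $R=\sqrt h/\log^2h$ and $T=\lceil R^2\sqrt{\log h}\rceil$. Use volatility one at times $-L,\dots,0$, and $\sigma_{t+1}=\sigma(x_t)$ for $0\le t<T$. The horizon is at most $3h\log^2h$.

The vector $x_0$ is centred Gaussian, with standard deviations of orders $h^{3/2}$ and $h^{1/2}$. The event $F=\{U(x_0)\le R^\beta/4\}$ contains a rectangle $\{|y_0|\le cR^3,\ |V_0|\le cR\}$. By Šidák (1967), a centred Gaussian law gives a symmetric rectangle at least the product of its marginal probabilities. Thus
$$
P(F)\ge c(R/\sqrt h)^4=c/\log^8h.
$$

Let $\tau$ be the first $t\ge0$ at which $U(x_t)\ge R^\beta$, or $|G_{t+1}|>1/(R\log h)$, or $t=T$. This is a stopping time. By (14), the second cause has probability at most $CTe^{-c\log^2h}=o(P(F))$.

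For $t<\tau$, we have $|x_t|\le CR$ and $\sum_{i=1}^t|G_i|=o(R)$. The martingale $M_t=\sum_{i=1}^t\epsilon_i$ therefore satisfies $|M_t|\le CR$ for $t<\tau$. Its increments have conditional variance at least one, and the variables $\eta_t=\epsilon_t/\sigma_t$, $t\ge1$, are independent standard normals, independent of $F$. Optional stopping gives
$$
E[\tau\mid F]\le E[M_\tau^2\mid F]\le CR^2+2K^2E\max_{1\le t\le T}\eta_t^2\le CR^2.
$$
Hence $P(\tau=T\mid F)\le C/\sqrt{\log h}$. For large $h$, the first cause thus has conditional probability at least $1/2$.

Let $J$ count the times $0\le t<\tau$ with $|x_t|<R_0$. At all other times before $\tau$, Inequality (16) applies. Therefore
$$
R^\beta/2\le E[U(x_\tau)\mid F]\le R^\beta/4+C\,E[J\mid F].
$$
Each visit counted by $J$ is followed by a crossing with conditional probability at least $c$. The rule consequently produces at least $cR^\beta/\log^8h$ crossings in expectation. Proposition 4 gives a noise of ARCH type with
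$$
ht(\mathbf b|\epsilon)\le Ch^{1-\beta/2}\log^{12}h\le h^{1/2+\delta}
$$
for large $h$. ∎

**Proof of Corollary 3**: The HP weights $\gamma_k$ are the Fourier coefficients of
$$
\Gamma(\omega)=\big(1+h^4(2\sin(\omega/2))^4\big)^{-1}.
$$
Parseval's identity gives $\|\boldsymbol\gamma\|\le Ch^{-1/2}$. Since $\Gamma$ is analytic and uniformly bounded on a strip of width $c/h$, we also have $|\gamma_k|\le Ce^{-c|k|/h}$.

All eigenvalues of $\nu\mathbf I-2\mathbf M$ exceed $\nu_0h^{-2}$, so $\|\mathbf b\|\le h^2\|\boldsymbol\gamma\|/\nu_0\le Ch^{3/2}$. Equation (3) reads
$$
(\Delta^2\mathbf b)_{k+1}=\nu_0h^{-2}b_k-\gamma_k,\qquad0\le k<L.
$$
These entries have total norm at most $2\|\boldsymbol\gamma\|$. The only other entries of $\Delta^2\mathbf b$ are $b_0$ at lag zero and $b_{L-1}$ at lag $L+1$.

Define $\mu\asymp1/h$ by $2\cosh\mu=\nu$. Inverting the tridiagonal matrix gives
$$
b_0=\sum_{k=0}^{L-1}\gamma_k\frac{\sinh((L-k)\mu)}{\sinh((L+1)\mu)},\qquad b_{L-1}=\sum_{k=0}^{L-1}\gamma_k\frac{\sinh((k+1)\mu)}{\sinh((L+1)\mu)}.
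$$
Hence $|b_{L-1}|\le CLe^{-c\log^2h}$, and
$$
b_0=\sum_{k\ge0}\gamma_ke^{-\mu(k+1)}+o(1)=\frac{e^{-\mu}}{4\pi}\int_{-\pi}^{\pi}\Gamma(\omega)\Big(1+\frac{1-e^{-2\mu}}{|1-e^{-\mu+i\omega}|^2}\Big)d\omega+o(1).
$$
The integrand is positive, and at least $ch$ on $|\omega|\le1/h$. Thus $b_0\ge c$, and $\mathbf b/b_0$ satisfies (9). ∎
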